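\documentclass[twocolumn,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\av}{{\bf a}}
\newcommand{\bv}{{\bf b}}
\newcommand{\cv}{{\bf c}}
\newcommand{\ev}{{\bf e}}
\newcommand{\gv}{{\bf g}}
\newcommand{\uv}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\wv}{{\bf w}}
\newcommand{\xv}{{\bf x}}
\newcommand{\yv}{{\bf y}}
\newcommand{\zv}{{\bf z}}
\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\Am}{{\bf A}}
\newcommand{\Bm}{{\bf B}}
\newcommand{\Fm}{{\bf F}}
\newcommand{\Id}{{\bf I}}
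\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\herm}{{\sf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lp}[1]{\|#1\|_{L_p}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{On Dictionary-Independent Recovery from\\
Higher-Order Self Khatri-Rao Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many random components can be
recovered from a moment tensor of order $d\geq3$ by $\ell_1$-minimization
when nothing is assumed about the rest of the dictionary. Consider a
combination, with prescribed signs, of the $d$-th tensor powers of $s$
independent uniform unit vectors in $\RR^n$. We show that with probability
at least $1-C\exp(-n^{1/7})$ it is the only decomposition of minimal
$\ell_1$-norm, provided that $s\lesssim n^{d-1}$. Thus recovery with a
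$d$-fold self Khatri-Rao (KR) product succeeds, and is robust to noise,
however many other columns there are and however they are chosen. The
order $n^{d-1}$ is optimal. The result also holds for non-symmetric
tensors, where for $d=3$ it extends the known range of exactness of the
nuclear norm from $n^{3/2}/\mathrm{polylog}(n)$ to order $n^2$. For even
$d$ it yields non-negative forms with order $n^{d-1}$ prescribed random
zeros, whereas sums of squares allow only order $n^{d/2}$.
\end{abstract}

\section{Introduction}
Moment matching asks for the terms of a linear combination
\beq
\label{eq:X}
X=\sum_{i=1}^s w_i\,\av_i^{\otimes d}
\eeq
of tensor powers of unit vectors $\av_i\in\RR^n$. For $d=2$ one may think
of a covariance matrix, and for larger $d$ of the moments of a mixture or
the cumulants of superimposed independent sources. Suppose that the
$\av_i$ belong to a known dictionary of unit vectors
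$\bv_1,\dots,\bv_N$. Then this is a compressed sensing problem whose
measurement matrix is the $d$-fold self Khatri-Rao product, with columns
$\bv_j^{\otimes d}$. The standard decoder is
\beq
\label{eq:bp}
\min\|\zv\|_1\quad\text{subject to}\quad
\sum_{j=1}^N z_j\bv_j^{\otimes d}=X.
\eeq

For $d=2$ and a random dictionary, Fengler and Jung \cite{FJ} proved that
the centered KR product has the restricted isometry property (RIP) for
$s\lesssim n^2/\log^2(eN/n^2)$. This underlies the scaling law of
covariance-based activity detection \cite{FHJC}. The bound degenerates as
$N$ grows, and for $d=2$ it has to, see Example~\ref{ex:two}. But large
dictionaries are common. In unsourced random access $N$ is exponential in
the message length, and in tensor decomposition the dictionary is the whole
sphere. We therefore ask whether higher moments remove the dependence on
the dictionary, and up to which sparsity.

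On the whole sphere, \eqref{eq:bp} defines the tensor nuclear norm
\cite{FL}. For $d=3$, Tang and Shah \cite{TS} proved exact recovery of
incoherent components with $s\leq n$. For random non-symmetric tensors of
order three, Li, Prater, Shen and Tang \cite{LPST} reached $n^{17/16}$ and
Kivva and Potechin \cite{KP} reached $n^{3/2}$, both up to logarithmic
factors. For even $d$ and positive weights, the task is to find a
non-negative form that vanishes exactly at the $\pm\av_i$. Sums of squares
do this for order $n^{d/2}$ generic points and no more, see \cite{BIK}.
Special configurations such as grids can be much larger \cite{dDK}. Related
work treats moments on finite subsets of the sphere \cite{GHJV} and the
faces of the cone of tensor powers \cite{SC}. We know of no guarantee for
random points beyond order $n^{d/2}$. On the other hand, counting
parameters only excludes $s\gtrsim n^{d-1}$.

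In this work we show that the parameter count gives the right order, with
no logarithmic loss. More precisely, we use the following notion.

\begin{definition}[Uniquely minimal decomposition]
Let the $w_i$ be non-zero and the $\av_i$ pairwise non-parallel. We call
\eqref{eq:X} \emph{uniquely minimal} if every other finite decomposition
$X=\sum_jz_j\bv_j^{\otimes d}$ with unit vectors has
$\|\zv\|_1>\|\wv\|_1$. Decompositions are identified if they have the same
non-zero terms after parallel terms are merged.
\end{definition}

Equivalently, \eqref{eq:bp} succeeds for \emph{every} dictionary that
contains the $\av_i$, even one chosen adversarially after seeing them. Our
main result, Theorem~\ref{thm:main}, concerns $d\geq3$, independent uniform
$\av_i$ and any fixed sign pattern. It states that \eqref{eq:X} is uniquely
minimal with high probability if
\beq
s\leq\rho_d\,n^{d-1},
\eeq
where $\rho_d>0$ depends only on $d$, and almost surely is not if
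$s>\frac1n\binom{n+d-1}{d}$. Theorem~\ref{thm:asym} gives the
non-symmetric version.

Our starting point is the centering of \cite{FJ}, taken to higher order.
Let $\Hc_r\subset(\RR^n)^{\otimes r}$ be the space of symmetric traceless
tensors and $\Pc_r$ the orthogonal projection onto it. The \emph{centered
product} of $r$ vectors is
\beq
[\uv_1\cdots\uv_r]:=\Pc_r(\uv_1\otimes\dots\otimes\uv_r),
\eeq
with exponents denoting repeated factors. We write
$T(\xv)=\ip{T}{\xv^{\otimes r}}$ for the form of a tensor $T$.

\begin{example}[Order two]
\label{ex:two}
For a unit vector, $[\av^2]=\av\otimes\av-\Id_n/n$. Up to scaling these are
the columns studied in \cite{FJ}. A positive semidefinite matrix of rank at
least two has infinitely many decompositions with positive weights, and
$\|\wv\|_1$ is its trace for each of them. So none is uniquely minimal.
\end{example}

\begin{example}[Order four]
For unit vectors with $t=\ip{\av}{\xv}$,
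\[
[\av^4](\xv)=t^4-\frac{6t^2}{n+4}+\frac{3}{(n+2)(n+4)}.
\]
The form $\sum_i\ip{\av_i}{\xv}^4$ has mean $3s/(n^2+2n)$ on the sphere, so
it cannot be bounded by one beyond order $n^2$. Centering removes this
obstruction.
\end{example}

As in \cite{DP,TS,LPST}, our dual certificate is an interpolant of least
norm with vanishing tangential derivatives. The difficulty is to bound it
on the entire sphere when its $sn$ constraints take up a constant fraction
of all degrees of freedom. We do not expand the inverse Gram matrix.
Instead we differentiate the interpolant with respect to the random points.
The derivative is controlled by certain norms of the interpolant, and a
Gaussian inequality controls these norms by the derivative. Centering makes
the relevant means vanish, and the resulting system of inequalities closes.

\section{Recovery with Centered KR Powers}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for
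operator norms and $\Lp{\cdot}$ for moments. For a symmetric tensor $T$,
$\|T\|_\infty$ is the maximum of $|T(\xv)|$ on the sphere $S^{n-1}$, and
$T(\cdot,\av^{r-1})\in\RR^n$ is the contraction with $r-1$ copies of $\av$.

The order $d\geq3$ is fixed. The letter $C$ and the symbol $O(\cdot)$ stand
for constants that depend only on $d$. The parameter $\rho>0$ is
sufficiently small in terms of $d$, and $n$ is sufficiently large in terms
of $d$ and $\rho$. The symbol $o(1)$ refers to $n\to\infty$ with $d,\rho$
fixed. The columns of $\Am=(\av_1,\dots,\av_s)$ are independent and uniform
on $S^{n-1}$.

For $r\geq1$, the only element of $\Hc_r$ that is invariant under the
orthogonal group is zero. Since $\Hc_{r+1}\subset\RR^n\otimes\Hc_r$, we
also have
\beq
\label{eq:peel}
[\uv\,\uv_1\cdots\uv_r]=\Pc_{r+1}(\uv\otimes[\uv_1\cdots\uv_r]).
\eeq
The classical formula for zonal harmonics reads
\[
[\av^r](\bv)=\sum_{0\leq k\leq r/2}\kappa_{r,k}
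\ip{\av}{\bv}^{r-2k}|\av|^{2k}|\bv|^{2k},
\]
where
\[
\kappa_{r,k}=\frac{(-1)^k\,r!}{2^kk!(r-2k)!}
\prod_{l=1}^k\frac1{n+2r-2-2l}=O(n^{-k}).
\]
Let $\av,\bv$ be unit vectors, $t=\ip{\av}{\bv}$ and
$\omega=|t|+n^{-1/2}$. Differentiating in $\av$ gives
\beq
\label{eq:K1}
[\uv\av^{d-1}](\bv)=\ip{\uv}{\bv}f(t)+\ip{\uv}{\av}g(t)
\eeq
with polynomials $f(t)=t^{d-1}+O(1/n)$ and $g(t)=O(1/n)$. For $l=0,1,2$
they satisfy
\beq
\label{eq:fg}
|f^{(l)}(t)|\leq C\omega^{d-1-l},\qquad |g^{(l)}(t)|\leq C\omega^{d-l}.
\eeq
Differentiating once in $\av$ and once in $\bv$ gives, for $2\leq r\leq d$,
\beq
\label{eq:K2}
\big|[\uv\av^{r-1}](\cdot,\bv^{r-1})\big|
\leq C\omega^{r-2}\big(\omega|\uv|+|\ip{\uv}{\bv}|\big),
\eeq
and also
\beq
\label{eq:K3}
[\uv\av^{d-1}](\cdot,\av^{d-1})
=\tfrac1d\uv+\tfrac{d-1}{d}\ip{\uv}{\av}\av+O(|\uv|/n).
\eeq

We use two further standard facts. The \emph{coefficient bound} says that
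a polynomial of degree at most $k$ which is bounded by one on $[0,1]$ has
coefficients of modulus at most $6^k$. It follows from Chebyshev's growth
bound on the unit circle and Cauchy's estimate. \emph{Gaussian comparison}
says that the expectation of a convex function of a centered Gaussian
vector is monotone in the covariance. It follows from Jensen's inequality.

\subsection{Gaussian Linearization}
Let $\xiv=(\xiv_1,\dots,\xiv_s)$ consist of independent
$\mathcal N(0,\Id_n/n)$ vectors, independent of $\Am$. For a smooth
function $F$ of $\Am\in\RR^{n\times s}$, we denote by $\dot F$ its
derivative at $\Am$ in direction $\xiv$. Given $\Am$, this is a Gaussian
object. It controls $F$ by the following inequality.

\begin{theorem}[Maurey--Pisier, Theorem 2.2 in \cite{Pisier}]
\label{thm:pisier}
Let $\gv,\gv'$ be independent copies of a centered Gaussian vector, and let
$F$ be a smooth integrable map into a Banach space $E$. For $p\geq1$,
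\[
\EE\|F(\gv)-\EE F(\gv)\|_E^p\leq(\pi/2)^p\,\EE\|DF(\gv)\gv'\|_E^p.
\]
\end{theorem}

\begin{corollary}
\label{cor:pisier}
Let $s\leq n^d$ and $1\leq p\leq\sqrt n$. For smooth
$F:\RR^{n\times s}\to E$,
\[
\Lp{\,\|F(\Am)-\EE F(\Am)\|_E}\leq C\Lp{\,\|\dot F\|_E}.
\]
\end{corollary}
\begin{proof}
Write $\av_i=\gv_i/|\gv_i|$ with $\gv_i\sim\mathcal N(0,\Id_n/n)$. The
proof of Theorem~\ref{thm:pisier} integrates along the arc
$\gv\sin\phi+\gv'\cos\phi$. Almost surely no block vanishes on this arc, so
the theorem applies to the bounded map $\gv\mapsto F(\Am)$. Given $\gv$,
the derivative of $\Am$ in direction $\gv'$ has covariance at most
$K^2\Id/n$, where $K=\max_i|\gv_i|^{-1}$. The variable $K$ is independent
of $\Am$, and $\Lp{K}\leq C$ because $\EE|\gv_i|^{-n/2}\leq C^n$. Gaussian
comparison finishes the proof.
\end{proof}

To bound Gaussian matrices without losing a logarithm we use the following
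form of \cite[Theorem 1.2]{BBvH}. The passage to rectangular matrices is by
dilation, and the term $\sqrt p$ comes from Gaussian concentration.

\begin{theorem}[Bandeira, Boedihardjo and van Handel]
\label{thm:bbvh}
Let $Y$ be a centered Gaussian matrix with at most $m\geq2$ rows and
columns. Let
$\sigma^2=\max(\|\EE Y^\herm Y\|,\|\EE YY^\herm\|)$, and let $v^2$ be the
operator norm of the covariance matrix of the entries. For $p\geq1$,
\[
\Lp{\,\|Y\|\,}\leq C\big(\sigma+v(\log^{3/2}m+\sqrt p)\big).
\]
\end{theorem}

\begin{corollary}
\label{cor:gauss}
Let $\Bm=(\bv_1,\dots,\bv_s)$ and a linear map $H$ be deterministic, with
all dimensions at most $n^{d+1}$. Let $Y$ have the columns
$Y_i=H(\xiv_i\otimes\bv_i)$. For $1\leq p\leq\sqrt n$,
\begin{multline}
\label{eq:gaussH}
\Lp{\,\|Y\|\,}\leq C\max_i(\EE|Y_i|^2)^{1/2}\\
+C\|H\|\big(n^{-1/2}\|\Bm\|+n^{-1/4}\max_i|\bv_i|\big).
\end{multline}
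In particular, if $\|H\|\leq1$, then
\beq
\label{eq:gauss}
\Lp{\,\|Y\|\,}\leq C\big(\max_i|\bv_i|+n^{-1/2}\|\Bm\|\big).
\eeq
\end{corollary}
\begin{proof}
The matrix $\EE Y^\herm Y$ is diagonal with entries $\EE|Y_i|^2$. Moreover
$\EE YY^\herm=\frac1nH(\Id_n\otimes\Bm\Bm^\herm)H^\herm$ and
$v\leq n^{-1/2}\|H\|\max_i|\bv_i|$. Apply Theorem~\ref{thm:bbvh}.
\end{proof}

\subsection{RIP on the Tangent Spaces}
An arbitrary dictionary may contain columns as close to $\av_i$ as it
likes. So we need near-orthogonality not only of the columns $[\av_i^d]$,
but of the entire tangent spaces at these columns. Define
$V_i:\RR^n\to\Hc_d$ and $V:\RR^{ns}\to\Hc_d$ by
\[
V_i\uv_i=[\uv_i\av_i^{d-1}],\qquad V\uv=\sum_iV_i\uv_i.
\]
Then $V_i^\herm T=T(\cdot,\av_i^{d-1})$ for $T\in\Hc_d$. Put
$G=V^\herm V$. Let $\Lambda_r$ be the operator norm of the centered KR
power with columns $[\av_i^r]$, so that $\Lambda_0=\sqrt s$. By
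\eqref{eq:peel} we have $\|V\|\leq\Lambda_{d-1}$.

\begin{theorem}
\label{thm:rip}
Let $s\leq\rho n^{d-1}$. On an event $\Omega$ of probability at least
$1-C\exp(-n^{1/6})$ the following statements hold.
\begin{enumerate}
\item[(a)] $\Lambda_r\leq C(1+\sqrt{s/n^r})$ for $0\leq r\leq d-1$.
\item[(b)] $|\ip{\av_i}{\av_j}|\leq n^{-1/4}$ for $i\neq j$.
\item[(c)] For all $\xv\in S^{n-1}$ and $k\leq s$, the $k$-th largest of
the numbers $\ip{\av_i}{\xv}^2$ is at most $C(1/k+\log(es/k)/n)$.
\item[(d)] For all $\uv\in\RR^{ns}$,
\[
\Big||V\uv|^2-\sum_i|V_i\uv_i|^2\Big|\leq C\rho^{1/4}|\uv|^2.
\]
In particular $G\succeq\Id/(2d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (a)--(c) for all $s\leq n^{d-1}$, with failure probability at most
$\exp(-n^{1/3})$. For $r\geq1$ the column $[\av_i^r]$ has mean zero and
derivative $r\Pc_r(\xiv_i\otimes[\av_i^{r-1}])$. With $p=\sqrt n$,
Corollary~\ref{cor:pisier} and \eqref{eq:gauss} give
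\[
\Lp{\Lambda_r}\leq C(1+n^{-1/2}\Lp{\Lambda_{r-1}}).
\]
Induction and Markov's inequality yield (a). A similar iteration is used
for matrix chaoses in \cite{BLNvH}. Part (b) follows from
$\PP(|\ip{\av_i}{\av_j}|>t)\leq2e^{-nt^2/2}$. Any fixed $k$ columns of
$\Am$ have operator norm at most $C(1+\sqrt{(k+t)/n})$ with probability
$1-2e^{-t}$ \cite[Theorem 4.6.1]{Ver}. A union bound with
$t=n+k\log(es/k)$ gives (c).

For (d) we adapt the extrapolation argument of Bourgain and Tzafriri
\cite{BT,TroppPaving} to block matrices. Draw $n^{d-1}$ points and
condition on a realization that satisfies (a) and (b). Let $W$ have blocks
$W_{ij}=V_i^\herm V_j$ for $i\neq j$ and $W_{ii}=0$. Then $\|W\|\leq C$,
and $\|W_{ij}\|\leq Cn^{-1/4}$ by \eqref{eq:K2}. Let $D_\lambda$ be the
block coordinate projection that keeps each index independently with
probability $\lambda$, and let $D_\lambda'$ be an independent copy. Fix an
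even integer $k\in[n^{1/6},n^{1/6}+2]$ and put $\lambda_0=k^{-2}$.

For independent matrices $0\preceq Y_i\preceq K\Id$ of dimension at most
$e^k$, the matrix Chernoff inequality \cite{TroppUser} bounds the
$L_k$-norm of $\|\sum Y_i\|$ by $C(\|\sum\EE Y_i\|+kK)$. Let
$\lambda\leq\lambda_0$, and let $W_i$ be the $i$-th block row of $W$.
Applied to $W_iD'_\lambda W_i^\herm$, the inequality shows that
$\max_i\|W_iD'_\lambda\|^2$ has $L_k$-norm at most
$C(\lambda_0+kn^{-1/2})$. Here the maximum over $i$ costs a factor of at
most $e$. Apply it again, given $D'_\lambda$, to
$D'_\lambda WD_\lambda WD'_\lambda$. This bounds the $L_k$-norm of
$\|D_\lambda WD'_\lambda\|^2$ by
\[
C(k\lambda_0+k^2n^{-1/2})\leq C/k.
\]
As $W$ has zero diagonal blocks, decoupling by a random partition of the
indices shows that $\|D_\lambda WD_\lambda\|$ has $L_k$-norm at most
$C\lambda_0^{1/4}$.

Now
$\varphi(\lambda)=\EE\,\mathrm{tr}(D_\lambda WD_\lambda)^k
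=\sum_{l=0}^k\varphi_l\lambda^l$ is a polynomial. It is bounded by $C^k$ on
$[0,1]$ and by $C^k\lambda_0^{k/4}$ on $[0,\lambda_0]$. The coefficient
bound gives
\[
|\varphi_l|\leq C^k\min(1,\lambda_0^{k/4-l}).
\]
Hence $\varphi(\lambda)\leq C^k\lambda^{k/4}$ for
$\lambda_0\leq\lambda\leq1$. For $\lambda=2\rho$ we obtain
$\|D_\lambda WD_\lambda\|\leq C\rho^{1/4}$ with probability at least
$1-e^{-k}$.

Finally remove the conditioning on the points. With probability at least
$1/2$, at least $s$ indices are kept. Given this, the first $s$ kept points
have the law of $\Am$. This proves the inequality in (d). The lower bound
on $G$ follows from \eqref{eq:K3}.
\end{proof}

Put $\theta=\sqrt\rho$, $q=2d-2$ and $\eta=\rho^{1/q}$. For
$\xv\in S^{n-1}$ define
\begin{gather*}
t_j=\ip{\av_j}{\xv},\qquad J(\xv)=\{j:|t_j|>\theta\},\\
\omega_j(\xv)=(|t_j|+n^{-1/2})\,\mathbf 1\{|t_j|\leq2\theta\}.
\end{gather*}
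On $\Omega$, part (c) gives $|J(\xv)|\leq C/\theta^2$. Together with (b)
and Gershgorin's theorem this yields
\beq
\label{eq:near}
\sum_{j\in J(\xv)}t_j^2\leq1+o(1).
\eeq
Since $q\geq4$, we have $\sum_k\min(\theta^2,1/k)^{q/2}\leq C\theta^2$.
Also $\sum_k(\log(es/k)/n)^{q/2}\leq C\rho$. So (c) implies, uniformly in
$\xv$, the $\ell_q$-bounds
\beq
\label{eq:far}
\|(t_j)_j\|_q\leq C,\qquad\|(\omega_j(\xv))_j\|_q\leq C\eta.
\eeq

\subsection{The Dual Certificate}
Fix signs $\sigma_1,\dots,\sigma_s$ and put $\yv=(\sigma_i\av_i)_i$. On
$\Omega$ define $Q=VG^{-1}\yv\in\Hc_d$. Then
\beq
\label{eq:interp}
Q(\cdot,\av_i^{d-1})=\sigma_i\av_i,\qquad |Q|\leq C\sqrt s.
\eeq
So $Q(\av_i)=\sigma_i$, and $\av_i$ is a critical point of $Q$ on the
sphere. The next theorem is the core of the paper. It says that at every
point of the sphere, only the few $\av_j$ with $j\in J(\xv)$ matter.

\begin{theorem}
\label{thm:local}
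Let $s\leq\rho n^{d-1}$. With probability at least $1-C\exp(-n^{1/7})$, the
event $\Omega$ holds and
\[
\sup_{\xv\in S^{n-1}}\Big|Q(\xv)-\sum_{j\in J(\xv)}\sigma_jt_j^d\Big|
\leq C\eta^{1/4}.
\]
\end{theorem}
\begin{proof}
If $d$ is odd, we replace $\av_i$ by $\sigma_i\av_i$ and assume that all
$\sigma_i=1$. This changes neither $Q$ nor the claim. To work with smooth
functions of $\Am$, put $\tau=n^{-d}$ and
\[
\cv=(G+\tau\Id)^{-1}\yv,\quad T_j=V_j\cv_j,\quad T=\sum_jT_j.
\]
Fix a smooth $\chi_0:\RR\to[0,1]$ that equals one on $[-1,1]$ and vanishes
outside $[-2,2]$. With $\chi(t)=\chi_0(t/\theta)$ define the remainder
\[
R(\xv)=\sum_j\chi(t_j)T_j(\xv).
\]
We will bound the following random variables simultaneously:
\begin{gather*}
\bar R=\sup_{|\xv|=1}|R(\xv)|,\qquad\alpha=1+\max_i|\cv_i|,\\
\Theta=\sup_{|\xv|=1}\|(\ip{\cv_i}{\xv})_i\|_q,\qquad
\Gamma_r=\big\|([\cv_i\av_i^{r-1}])_i\big\|,
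\end{gather*}
and the operator norm $L$ of the linear map $\xiv\mapsto\dot\cv$. Let $\Fm$
be the matrix with columns $F_i=[\cv_i\av_i^{d-2}]$, and write
$\Gamma=\Gamma_{d-1}=\|\Fm\|$. Take $p=n^{1/7}$ and
\[
M=1+\Lp{\bar R}+\Lp{\Gamma}.
\]

Two observations are used throughout. First, applying an orthogonal matrix
to all $\av_i$ applies it to all $\cv_i$. Hence
\beq
\label{eq:mean}
\EE[\cv_i\av_i^{r-1}]=0\qquad(1\leq r\leq d).
\eeq
Second, because of $\tau$, all the variables above are at most $n^C$ for
every $\Am$. The same holds for the derivatives of the vectors, matrices
and functions that define them. Thus $M<\infty$, and the complement of
$\Omega$ contributes at most $n^C\PP(\Omega^c)^{1/p}=o(1)$ to each moment
below. Since $M\geq1$ and $\eta$ is fixed, we absorb these terms without
further mention.

\step{Step 1: The coefficients.}
We work on $\Omega$. We have
\beq
\label{eq:split}
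T(\xv)=R(\xv)+\sum_{j\in J(\xv)}(1-\chi(t_j))T_j(\xv),
\eeq
and $|T_j(\xv)|\leq C\alpha t_j^2$ for $j\in J(\xv)$ by \eqref{eq:K1} and
\eqref{eq:fg}. So \eqref{eq:near} gives $\|T\|_\infty\leq\bar R+C\alpha$.

Let $\theta\leq\beta\leq1/2$, let $\vv\perp\av_i$ be a unit vector, and
consider
\beq
\label{eq:cap}
\xv=\frac{\av_i+z\vv}{\sqrt{1+z^2}},\qquad0\leq z\leq\beta.
\eeq
Here $\chi(t_i)=0$, and \eqref{eq:near} implies
\beq
\label{eq:others}
\sum_{j\in J(\xv)\setminus\{i\}}t_j^2\leq2\beta^2.
\eeq
Put $S_i=T-T_i$. By \eqref{eq:split}, the polynomial
$z\mapsto S_i(\av_i+z\vv)$ is bounded by $C(\bar R+\alpha\beta^2)$ on
$[0,\beta]$. Its first two coefficients are $\ip{V_i^\herm S_i}{\av_i}$ and
$d\ip{V_i^\herm S_i}{\vv}$. The coefficient bound therefore gives
$|V_i^\herm S_i|\leq C(\bar R/\beta+\alpha\beta)$. The $i$-th equation for
$\cv$ reads
\[
(V_i^\herm V_i+\tau\Id)\cv_i=\sigma_i\av_i-V_i^\herm S_i.
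\]
With \eqref{eq:K3} we conclude that
\beq
\label{eq:coef}
|\cv_i-\sigma_i\av_i|\leq C(\bar R/\beta+\alpha\beta).
\eeq
For a small constant $\beta$ the last term can be absorbed. Thus
\beq
\label{eq:alpha}
\alpha+\|T\|_\infty\leq C(1+\bar R).
\eeq

\step{Step 2: The derivative of the coefficients.}
Differentiating $(V^\herm V+\tau\Id)\cv=\yv$ gives
\beq
\label{eq:cdot}
\dot\cv=(G+\tau\Id)^{-1}
\big(\dot\yv-\dot V^\herm T-V^\herm\dot V\cv\big).
\eeq
We have $|\dot\yv|=|\xiv|$. The $i$-th block of $\dot V^\herm T$ is
$(d-1)T(\cdot,\xiv_i,\av_i^{d-2})$, which by polarization has norm at most
$C\|T\|_\infty|\xiv_i|$. By \eqref{eq:peel},
\beq
\label{eq:Vdot}
\dot V\cv=(d-1)\,\Pc_d\sum_i\xiv_i\otimes F_i,
\eeq
and this has norm at most $C\Gamma|\xiv|$. On $\Omega$ the norms of $V$ and
$G^{-1}$ are at most $C$. So $L\leq C(1+\bar R+\Gamma)$ there, and
\beq
\label{eq:L}
\Lp{L+\alpha}\leq CM.
\eeq
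Given $\Am$, the Gaussian vector $\dot\cv$ has covariance at most
$L^2\Id/n$. By Gaussian comparison we may replace it by $L\xiv$ when
bounding moments of any seminorm of $\dot\cv$. Where both $\dot\cv$ and
$\xiv$ occur, we first separate them by the triangle inequality.

\step{Step 3: Rough bounds.}
The $\ell_2\to\ell_q$ norm of the matrix with rows $\xiv_i^\herm$ has
$L_p$-norm at most $C(1+s^{1/q}n^{-1/2})\leq C$, by Chevet's inequality and
Gaussian concentration \cite{Ver}. So Corollary~\ref{cor:pisier},
\eqref{eq:mean} and \eqref{eq:L} give
\beq
\label{eq:Theta}
\Lp{\Theta}\leq CM.
\eeq
The derivative of $[\cv_i\av_i^{r-1}]$ is
\beq
\label{eq:coldot}
[\dot\cv_i\av_i^{r-1}]+(r-1)[\xiv_i\cv_i\av_i^{r-2}].
\eeq
By \eqref{eq:gauss}, the operator norm of the matrix with these columns has
conditional $L_p$-norm at most
\[
CL(1+n^{-1/2}\Lambda_{r-1})+C(\alpha+n^{-1/2}\Gamma_{r-1}),
\]
where the second summand is absent for $r=1$. Corollary~\ref{cor:pisier}
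and induction give $\Lp{\Gamma_r}\leq CM(1+\sqrt{s/n^r})$. In particular,
\beq
\label{eq:lower}
n^{-1/2}\Lp{\Gamma_{d-2}}\leq C\eta M.
\eeq

\step{Step 4: The remainder.}
We have $\EE T=0$. For fixed $\xv$, the equality $R(\xv)=T(\xv)$ fails with
probability at most $2se^{-n\theta^2/2}$. Hence
$\sup_\xv|\EE R(\xv)|=o(1)$.

Put $\tilde f=\chi f$, $\tilde g=\chi g$ and $u_j=\ip{\cv_j}{\xv}$. Express
$R$ through \eqref{eq:K1} and differentiate. This gives
$\dot R(\xv)=\ip{\dot\cv}{\Phi(\xv)}+\ip{\xiv}{\Psi(\xv)}$ with blocks
\begin{align*}
\Phi_j&=\tilde f(t_j)\xv+\tilde g(t_j)\av_j,\\
\Psi_j&=\big(u_j\tilde f'(t_j)+\ip{\cv_j}{\av_j}\tilde g'(t_j)\big)\xv
+\tilde g(t_j)\cv_j.
\end{align*}
The functions $\tilde f,\tilde g$ vanish for $|t|>2\theta$ and still
satisfy \eqref{eq:fg}. With $\omega_j=\omega_j(\xv)$ it follows that
\[
|\Phi_j|\leq C\omega_j^{d-1},\qquad
|\Psi_j|\leq C(|u_j|+\alpha\omega_j)\omega_j^{d-2}.
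\]
The $\ell_2$-norm of a product of $d-1$ sequences is at most the product of
their $\ell_q$-norms. As $d\geq3$, \eqref{eq:far} gives on $\Omega$
\beq
\label{eq:Psi}
|\Phi(\xv)|\leq C\eta,\qquad|\Psi(\xv)|\leq C\eta(\Theta+\alpha).
\eeq

Next differentiate in $\xv$ along a unit tangent vector $\vv$, and write
$\nu_j=\omega_j+|\ip{\av_j}{\vv}|$. The derivative of $\Phi_j$ has norm at
most $C\omega_j^{d-2}\nu_j$. That of $\Psi_j$ has norm at most
\[
C|\ip{\cv_j}{\vv}|\,\omega_j^{d-2}
+C(|u_j|+\alpha\omega_j)\,\omega_j^{d-3}\nu_j,
\]
where $\omega_j^0=1$. These are again products of $d-1$ sequences. So
$\Phi$ and $\Psi$ are Lipschitz on the sphere with constants $C$ and
$C(\Theta+\alpha)$.

The image of $S^{n-1}$ under a $1$-Lipschitz map can be covered by
$(3/\epsilon)^n$ balls of radius $\epsilon\leq1$, and
$\int_0^\eta\sqrt{\log(3/\epsilon)}\,d\epsilon\leq C\sqrt\eta$. By
\eqref{eq:Psi}, Dudley's inequality and Gaussian concentration, the
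conditional $L_p$-norm of $\sup_\xv|\dot R(\xv)|$ is therefore at most
$C\sqrt\eta\,(L+\Theta+\alpha)$. Corollary~\ref{cor:pisier} and
\eqref{eq:alpha} now yield
\beq
\label{eq:R}
\Lp{\bar R}\leq C\sqrt\eta M,\qquad\Lp{\alpha}\leq C(1+\sqrt\eta M).
\eeq

\step{Step 5: Fluctuations of $\Fm^\herm\Fm$.}
Step 3 gains no small factor for $\Gamma$ itself. To gain one, we linearize
the Gram matrix $\Fm^\herm\Fm$. Its derivative has norm at most
$2\|\Fm^\herm\dot\Fm\|$. Split $\dot\Fm$ according to \eqref{eq:coldot}
with $r=d-1$, and condition on $\Am\in\Omega$. By \eqref{eq:gauss}, the
second part contributes at most $C\Gamma(\alpha+n^{-1/2}\Gamma_{d-2})$.

For the first part, replace $\dot\cv$ by $L\xiv$ and use \eqref{eq:gaussH}
with $H=\Fm^\herm$ and $\bv_i=[\av_i^{d-2}]$. By \eqref{eq:K2},
\begin{align*}
\EE_{\xiv}|Y_i|^2&=\frac1n\sum_j|F_j(\cdot,\av_i^{d-2})|^2\\
&\leq\frac{\alpha^2}{n}
+C\sum_{j\neq i}\big(|\ip{\cv_j}{\av_i}|+\alpha\omega_j\big)^2
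\omega_j^{2d-4},
\end{align*}
where $\omega_j=\omega_j(\av_i)$. We used that, for $j\neq i$, the
indicator in $\omega_j$ equals one by Theorem~\ref{thm:rip}(b), so that
$n^{-1/2}\leq\omega_j$. As in \eqref{eq:Psi}, the right side is at most
$C\eta^2(\Theta+\alpha)^2$. Also
$n^{-1/2}\Lambda_{d-2}+n^{-1/4}\leq C\eta$. So the first part contributes
at most $C\eta L(\Theta+\alpha+\Gamma)$.

Apply Corollary~\ref{cor:pisier} in $L_{p/2}$, and then the Cauchy--Schwarz
inequality with \eqref{eq:L}, \eqref{eq:Theta}, \eqref{eq:lower} and
\eqref{eq:R}. We obtain
\beq
\label{eq:gram}
\big\|\,\|\Fm^\herm\Fm-\EE\Fm^\herm\Fm\|\,\big\|_{L_{p/2}}
\leq C(M+\sqrt\eta M^2).
\eeq

\step{Step 6: The mean of $\Fm^\herm\Fm$.}
We claim that
\beq
\label{eq:Gamma}
\Lp{\Gamma}\leq C(\sqrt M+\eta^{1/4}M).
\eeq
Let $d$ be even. Replacing a single $\av_i$ by $-\av_i$ changes the signs
of $V_i$, $\yv_i$, $\cv_i$ and $F_i$, and leaves all other $F_j$ unchanged.
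Thus $\EE\Fm^\herm\Fm$ is diagonal with entries at most $\EE\alpha^2$. The
claim follows from \eqref{eq:R} and \eqref{eq:gram}.

Let $d$ be odd. Put $Z=s^{-1/2}\sum_iF_i$, and let $\Gamma^\circ$ be the
norm of the matrix with columns $F_i^\circ=F_i-s^{-1/2}Z$. Then
$\Gamma\leq\Gamma^\circ+|Z|$. The $F_i$ are exchangeable, because all signs
are equal. So on vectors with zero sum, $\EE\Fm^\herm\Fm$ acts as a scalar
of size at most $2\EE\alpha^2$. Hence \eqref{eq:Gamma} holds for
$\Gamma^\circ$.

It remains to bound $Z$, which has mean zero. With
$U\uv=s^{-1/2}\sum_i[\uv_i\av_i^{d-2}]$ we have
\[
\dot Z=U\dot\cv+(d-2)s^{-1/2}\sum_i[\xiv_i\cv_i\av_i^{d-3}].
\]
Since $\EE_{\xiv}|U\xiv|^2\leq1$ and $\|U\|\leq1$, Gaussian concentration
bounds the conditional $L_p$-norm of $|U\xiv|$ by $C$. In the same way the
second summand contributes at most $C\alpha$.

Now insert $F_i=F_i^\circ+s^{-1/2}Z$ into \eqref{eq:Vdot}. This splits
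\eqref{eq:cdot} as $\dot\cv=\dot\cv^\circ+\dot\cv'$, with both parts linear
in $\xiv$. On $\Omega$ they satisfy
\begin{align*}
|\dot\cv^\circ|&\leq C(1+\bar R+\Gamma^\circ)|\xiv|,\\
|\dot\cv'|&\leq C|Z|\,\Big|s^{-1/2}\sum_i\xiv_i\Big|.
\end{align*}
By Gaussian comparison, $U\dot\cv^\circ$ contributes at most
$C(1+\bar R+\Gamma^\circ)$. The term $U\dot\cv'$ contributes at most
$C\|U\||Z|$. Here
\[
\|U\|\leq s^{-1/2}\Lambda_{d-2}\leq C(s^{-1/2}+n^{-1/2})
\]
and $|Z|\leq\sqrt s\,\alpha$, so $\|U\||Z|\leq C(\alpha+n^{-1/2}|Z|)$.
Corollary~\ref{cor:pisier} and \eqref{eq:alpha} give
\[
\Lp{\,|Z|\,}\leq C\Lp{1+\bar R+\Gamma^\circ}+Cn^{-1/2}\Lp{\,|Z|\,}.
\]
Absorbing the last term proves \eqref{eq:Gamma}.

\step{Step 7: Conclusion.}
By \eqref{eq:R} and \eqref{eq:Gamma},
\[
M\leq C(\sqrt M+\eta^{1/4}M).
\]
The constant does not depend on $\rho$, and $M$ is finite. So $M\leq C$ for
small $\rho$. By \eqref{eq:R} and Markov's inequality,
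$\bar R\leq C\sqrt\eta$ with probability at least $1-e^{-p}$. If $\Omega$
holds as well, then $\alpha\leq C$, and \eqref{eq:coef} with
$\beta=\eta^{1/4}$ gives $|\cv_j-\sigma_j\av_j|\leq C\eta^{1/4}$ for all
$j$. By \eqref{eq:K1},
\[
|T_j(\xv)-\sigma_jt_j^d|\leq C\eta^{1/4}t_j^2\qquad(j\in J(\xv)).
\]
Moreover $\chi(t_j)|t_j|^d\leq2\theta t_j^2$. Now \eqref{eq:split} and
\eqref{eq:near} prove the assertion for $T$. It carries over to $Q$,
because $\|Q-T\|_\infty\leq|Q-T|\leq C\tau\sqrt s=o(1)$.
\end{proof}

Together with the exact interpolation \eqref{eq:interp}, this approximation
shows that $|Q|$ attains its maximum on the sphere only at the $\pm\av_i$.

\begin{theorem}
\label{thm:cert}
There is $\rho_d>0$ such that for $s\leq\rho_dn^{d-1}$, with probability at
least $1-C\exp(-n^{1/7})$, the event $\Omega$ holds and
\beq
\label{eq:cert}
|Q(\xv)|\leq1-\tfrac14\min_{i,\pm}|\xv\pm\av_i|^2
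\quad\text{on }S^{n-1}.
\eeq
\end{theorem}
\begin{proof}
With $t_*=\max_j|t_j|$, the right side equals $(1+t_*)/2$. Let
$\beta\leq1/8$ be a constant to be fixed below. Choose $\rho$ so small that
$\theta\leq\beta$ and that the error in Theorem~\ref{thm:local} is at most
$\beta^3/2$.

Let $\xv$ be of the form \eqref{eq:cap}. By \eqref{eq:others} and $d\geq3$
we have $|Q(\xv)-\sigma_it_i^d|\leq4\beta^3$. So the polynomial
$h(z)=\sigma_iQ(\av_i+z\vv)-1$ is bounded by $C\beta^3$ on $[0,\beta]$. It
has a double zero at the origin by \eqref{eq:interp}. The coefficient bound
gives $|h(z)|\leq C\beta z^2$, and we fix $\beta$ such that this is at most
$z^2$. Then
\[
|Q(\xv)|\leq(1+z^2)^{1-d/2}\leq t_i\leq t_*.
\]

If neither $\xv$ nor $-\xv$ has the form \eqref{eq:cap} for any $i$, then
$t_*\leq1-\beta^2/4$. In this case \eqref{eq:near} gives
\[
|Q(\xv)|\leq t_*^{d-2}(1+o(1))+\beta^3/2\leq t_*+\beta^3
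\leq\frac{1+t_*}{2}.
\]
Small values of $n$ are covered by enlarging $C$ in the probability bound.
\end{proof}

\subsection{Exact and Robust Recovery}
We can now state the main result. Given a decomposition
$\sum_jz_j\bv_j^{\otimes d}$ with unit vectors, we orient each $\bv_j$ so
that a nearest point among the $\pm\av_i$ is $+\av_{i(j)}$. For odd $d$
this may change the sign of $z_j$. We write
$\hat w_i=\sum_{j:\,i(j)=i}z_j$ for the total weight assigned to $\av_i$.

\begin{theorem}
\label{thm:main}
Let $d\geq3$, let $\av_1,\dots,\av_s$ be independent and uniform on
$S^{n-1}$, and fix signs $\sigma_1,\dots,\sigma_s$.
\begin{enumerate}
\item[(i)] If $s\leq\rho_dn^{d-1}$, then with probability at least
$1-C\exp(-n^{1/7})$ the decomposition \eqref{eq:X} is uniquely minimal for
all $\wv$ with $\sigma_iw_i>0$.
\item[(ii)] On the same event, let $\sigma_iw_i\geq0$ and $\epsilon\geq0$.
If $\sum_jz_j\bv_j^{\otimes d}=X+E$ and
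$\|\zv\|_1\leq\|\wv\|_1+\epsilon$, then
\[
|\hat\wv-\wv|+\sum_j|z_j||\bv_j-\av_{i(j)}|^2
\leq C(\sqrt s\,|E|+\epsilon).
\]
\item[(iii)] If $sn>\binom{n+d-1}{d}$, then almost surely \eqref{eq:X} is
not uniquely minimal for any $\wv$ with $\sigma_iw_i>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is the case $E=0$, $\epsilon=0$ of (ii). For (ii) we work on the
event of Theorem~\ref{thm:cert}. Put $\ev_j=\bv_j-\av_{i(j)}$ and
$\Delta=\sum_j|z_j||\ev_j|^2$. By \eqref{eq:interp} and \eqref{eq:cert},
\[
\|\wv\|_1=\ip{Q}{X}\leq\|\zv\|_1-\Delta/4+C\sqrt s\,|E|.
\]
This bounds $\Delta$. Next,
$[\bv_j^d]=V_{i(j)}(\av_{i(j)}+d\ev_j)+O(|\ev_j|^2)$ in Frobenius norm.
Therefore the vectors
\[
\uv_i=(\hat w_i-w_i)\av_i+d\sum_{j:\,i(j)=i}z_j\ev_j
\]
satisfy $|V\uv|\leq|E|+C\Delta$. By Theorem~\ref{thm:rip}(d) we get
$|\uv|\leq C(|E|+\Delta)$. Since $\ip{\ev_j}{\av_{i(j)}}=-|\ev_j|^2/2$,
taking inner products with the $\av_i$ gives
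$|\hat\wv-\wv|\leq|\uv|+C\Delta$. This proves (ii).

For (iii), consider the analytic map $(\wv,\Am)\mapsto X$. Its domain has
dimension $sn$, which exceeds the dimension of the space of symmetric
tensors. Outside a closed null set the map has locally constant rank. There
it is, in local coordinates, a projection with fibers of positive
dimension. A uniquely minimal decomposition is a strict local minimizer of
$\|\wv\|_1$ on its fiber, and each fiber has at most countably many such
points. The set of all of them is semialgebraic, hence measurable, and so
it is a null set by Fubini's theorem.

Finally, unique minimality does not depend on the magnitudes of the
weights. Indeed, suppose that $\zv$ is a competitor for $\wv'$, written in
a common dictionary, and that $\wv$ has the same signs as $\wv'$. Then
$\wv-t\wv'+t\zv$ is a competitor for $\wv$ when $t>0$ is small. So the
matrices $\Am$ that admit a uniquely minimal decomposition form a null set.
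\end{proof}

For even $d$ and non-negative weights no $\ell_1$-penalty is needed, just
as in covariance matching \cite{FHJC}.

\begin{corollary}
\label{cor:nonneg}
Let $d\geq4$ be even and $s\leq\rho_dn^{d-1}$. With probability at least
$1-C\exp(-n^{1/7})$ the following statements hold.
\begin{enumerate}
\item[(a)] There is a non-negative form of degree $d$ whose zeros on
$S^{n-1}$ are exactly $\pm\av_1,\dots,\pm\av_s$.
\item[(b)] For every dictionary containing the $\av_i$, every $\wv\geq0$
and every observed tensor $\hat X$, any minimizer of
$|\sum_jz_j\bv_j^{\otimes d}-\hat X|$ over $\zv\geq0$ satisfies
\[
|\hat\wv-\wv|\leq C(\sqrt s+n^{d/4})\,|\hat X-X|.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Take all $\sigma_i=1$. For (a) use the form $|\xv|^d-Q(\xv)$. In (b),
optimality gives $|E|\leq2|\hat X-X|$. Moreover
$\|\zv\|_1-\|\wv\|_1=\ip{\Id_n^{\otimes d/2}}{E}\leq n^{d/4}|E|$. Apply
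Theorem~\ref{thm:main}(ii).
\end{proof}

The order in (a) is optimal too. A non-negative form is singular at its
zeros. By the Alexander--Hirschowitz theorem \cite{AH}, for $n\geq6$ no
non-zero form of degree $d\geq3$ is singular at
$\frac1n\binom{n+d-1}{d}$ or more generic points.

\subsection{The Case of Independent Factors}
We finally turn to KR products of $d$ independent matrices, which for $d=3$
is the setting of \cite{LPST,KP}. Their columns need no centering. Unique
minimality now refers to all decompositions into tensor products of $d$
unit vectors.

\begin{theorem}
\label{thm:asym}
Let $d\geq3$, let $\av_i^l$ for $i\leq s$ and $l\leq d$ be independent and
uniform on $S^{n-1}$, and fix signs $\sigma_i$. There is $\rho_d'>0$ such
that for $s\leq\rho_d'n^{d-1}$, with probability at least
$1-C\exp(-n^{1/7})$, the decomposition
\[
\sum_{i=1}^sw_i\,\av_i^1\otimes\dots\otimes\av_i^d
\]
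is uniquely minimal for all $\wv$ with $\sigma_iw_i>0$. If
$s(d(n-1)+1)>n^d$, then almost surely it is not.
\end{theorem}
\begin{proof}
The converse is proved as in Theorem~\ref{thm:main}(iii). For the first
part we repeat the proofs of Theorems~\ref{thm:rip}--\ref{thm:cert} and
list what changes. Superscripts now denote modes.

\step{Definitions.}
Write $\av_i=(\av_i^l)_l\in\RR^{dn}$, and let $\xv=(\xv^l)_l$ range over
$(S^{n-1})^d$. Put
\[
t_j^l=\ip{\av_j^l}{\xv^l},\qquad
t_j=\Big(\frac1d\sum_l(t_j^l)^2\Big)^{1/2}.
\]
Brackets become ordinary tensor products of vectors from distinct modes.
The quantities $\Lambda_r$, $\Gamma_r$ and $\Theta$ are maxima over the
finitely many choices of modes. The means in \eqref{eq:mean} vanish by
orthogonal invariance in each mode. Let $V_i\uv$ be the derivative of
$\av_i^1\otimes\dots\otimes\av_i^d$ in direction $\uv\in\RR^{dn}$. Its
kernel is $\{(\lambda_l\av_i^l)_l:\sum_l\lambda_l=0\}$. If $\Pi_i$ is the
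projection onto this kernel, then
\[
V_i^\herm V_i+\Pi_i=\Id+(1-1/d)\av_i\av_i^\herm.
\]
This identity replaces \eqref{eq:K3}. We put $G=V^\herm V+\Pi$ with
$\Pi=\mathrm{diag}(\Pi_i)$. Since $\Pi V^\herm=0$ and $\Pi\yv=0$, the
tensor $Q=VG^{-1}\yv$ again satisfies $V^\herm Q=\yv$.

\step{Theorem~\ref{thm:rip}.}
Part (a) has the same recursion, and (b) and (c) hold in each mode. We have
$\|V\|\leq C\Lambda_{d-1}$. For $i\neq j$, each term of $V_i^\herm V_j$
contains at least $d-2$ factors $\ip{\av_i^l}{\av_j^l}$. So
$\|W_{ij}\|\leq Cn^{-1/4}$, and (d) follows as before. The bounds
\eqref{eq:near} and \eqref{eq:far} follow by summing over the modes.

\step{Theorem~\ref{thm:local}.}
Formula \eqref{eq:K1} becomes
\[
T_j(\xv)=\sum_l\ip{\cv_j^l}{\xv^l}\prod_{k\neq l}t_j^k.
\]
Thus $g=0$. The products, with or without the factor $\chi(t_j)$, satisfy
\eqref{eq:fg} for partial derivatives in the variables $t_j^k$. In
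\eqref{eq:cap} take $\vv^l\perp\av_i^l$ with $|\vv|=1$ and normalize each
mode. Then $1-z^2\leq t_i^2\leq1-z^2/(2d)$, and Step 1 gives
\eqref{eq:coef} with $\sigma_i\av_i/d$ in place of $\sigma_i\av_i$. In Step
2 there is an extra term $\dot\Pi\cv$ of norm at most $C\alpha|\xiv|$,
which is covered by \eqref{eq:alpha}. Steps 3 and 4 are unchanged.

In Step 5 the column $F_j$ is the product of $\cv_j^l$ with the factors of
$\av_j$ in all modes other than $l$ and one omitted mode $k$. For
$j\neq i$, its contraction with the corresponding factors of $\av_i$ has
norm at most $C\alpha\,\omega_j(\av_i)^{d-2}$. This replaces \eqref{eq:K2}.
Changing the signs of both $\av_i^l$ and $\av_i^k$ changes the sign of
$F_i$ and of no other column. So $\EE\Fm^\herm\Fm$ is diagonal, and the
even case of Step 6 applies for every $d$. Step 7 gives the approximation
with main terms $\sigma_j\prod_lt_j^l$. Their modulus is at most $(t_j)^d$
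by the inequality of arithmetic and geometric means.

\step{Theorem~\ref{thm:cert}.}
Choose $\beta$ so small that $|h(z)|\leq z^2/(2d)$. Near $\av_i$, up to
signs in each mode, we get
$|Q(\xv)|\leq(1+z^2/(2d))(t_i)^3\leq t_i$. Elsewhere
$t_*\leq1-\beta^2/(4d)$, so $|Q(\xv)|\leq t_*+\beta^3<1$ for small $\beta$.

Hence $|Q|\leq1$, with equality only at the given rank-one tensors and
their negatives. Pairing with $Q$ shows that any decomposition with
$\|\zv\|_1\leq\|\wv\|_1$ uses only these tensors. They are linearly
independent because $G\succ0$, so the weights agree.
\end{proof}

\begin{remark}
We have determined the order of the threshold but not its constant. Unlike
the RIP bound of \cite{FJ}, our guarantee fixes the random support and the
signs in advance. It is instead uniform in the magnitudes, the noise and
the dictionary. For a finite dictionary, \eqref{eq:bp} is a linear program.
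For the whole sphere we make no claim of efficiency. The certificates of
\cite{KP} are efficiently verifiable in their smaller range, and there is
evidence that decomposing random tensors is computationally hard beyond
order $n^{d/2}$ \cite{Wein}. Our results show that the convex relaxation
itself remains exact far beyond this point, up to a constant fraction of
the limit set by counting parameters.
\end{remark}

\end{document}
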